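# A short convergence proof for a multilevel proximal trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraldi, Hintermüller and Wang proposed a recursive trust-region method for minimizing the sum of a smooth function and a convex function. Their main theorem states that each level performs finitely many iterations. It yields global convergence and an $\mathcal O(\epsilon^{-2})$ bound on the number of successful Taylor steps. We give a short, self-contained proof for any number of levels. The key observation is that a small radius passes unchanged to the first coarse iteration, whose decrease the later coarse iterations cannot undo. An example shows that steps inside rejected coarse corrections must be left out of the complexity count.

## 1. Introduction

We study a multilevel trust-region method for the composite problem

$$
\text{minimize } F(x):=f(x)+\phi(x)\quad\text{over } x\in\mathbb R^n, \tag{1}
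$$

in which $f$ is smooth but need not be convex, and $\phi$ is convex but need not be smooth or finite.

On a single level, the convergence argument is classical [5, Section 6.4]. A small radius makes an iteration very successful. The radius therefore stays away from zero, and each accepted step lowers the objective by a fixed amount. Baraldi and Kouri [2] carried this theory over to (1). With several levels, a step may be the output of a whole run on coarser levels, and it is not known in advance to give a Cauchy decrease.

Gratton, Sartenaer and Toint [8] overcame this difficulty for smooth problems by controlling every iteration in a recursion with small radius. They compare all its gradients with the gradient at the root, show that all its iterations are very successful, and bound the length of each coarse run. Gross and Krause [9] later weakened the assumptions.

Baraldi, Hintermüller and Wang [1] introduced the method RMNTR for (1). Their proof for general hierarchies follows [8]. It consists of two-sided estimates for the stationarity measure [1, Lemma A.1], a five-part theorem on the recursion [1, Theorem A.2], and several further results adapted from [8]. Their separate two-level argument replaces the coarse objective by a quadratic expansion.

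Other analyses concern different algorithms. Gratton et al. [7] use $\ell_\infty$ trust regions. Calandra et al. [4] obtain a simpler theory, written for two levels, by replacing the trust region with regularization. Gratton, Kopaničáková and Toint [6] treat a method with no ratio test and a prescribed cap on the number of coarse iterations.

This note keeps RMNTR and makes the following contributions.

1. We replace the analysis of the whole recursion by one short induction (Lemma 4.2), which inspects only the first iteration of each coarse run. It needs neither continuity of the stationarity measure nor a bound on the length of the run.
2. We deduce finiteness, the decrease estimate, the complexity bound and global convergence [1, Theorems 5.4, A.3, A.4 and Corollaries 5.5, A.5], with explicit constants.
3. We clarify which steps can be counted. The proof in [1] sums over accepted steps, and we count accordingly. The wording of [1, Theorem A.3] also admits steps inside rejected recursions. Under that reading, the decrease estimate and the complexity bound are both false.

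Relying on a single coarse step has precedents. The proof of [6, Lemma 3.5] keeps only the decrease from the first coarse iteration, [1, Section 4] uses a coarse Cauchy point, and [4] notes that one successful coarse iteration suffices. Our addition is that, in RMNTR, the hypothesis "the radius is small" is inherited by the first coarse iteration. The level-by-level counting and the passage to $\liminf h_{r,k}=0$ follow [8].

Section 2 fixes the assumptions and Section 3 states the algorithm. Section 4 contains the entire convergence proof, and Section 5 the example. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

## 2. Preliminaries

### 2.1. Convex analysis

We use two textbook facts; see [3, Chapters 5 and 6]. First, if $\phi$ is proper, closed and convex and $t>0$, then

$$
p=\operatorname{Prox}_{t\phi}(y):=\arg\min_x\Big\{\phi(x)+\tfrac1{2t}\|x-y\|^2\Big\}
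$$

is well defined, and $(y-p)/t\in\partial\phi(p)$. Second, a function $\psi$ with $\kappa$-Lipschitz gradient satisfies

$$
|\psi(x+s)-\psi(x)-\langle\nabla\psi(x),s\rangle|\le\tfrac{\kappa}{2}\|s\|^2. \tag{2}
$$

### 2.2. Model hierarchy

The levels are $i=0,\dots,r$. Level $i$ carries a function $f_i:\mathbb R^{n_i}\to\mathbb R$, with $n_r=n$ and $f_r=f$.

**Assumption 2.1.**

1. The function $\phi$ is proper, closed and convex, and $F\ge F_{\rm low}$ for some $F_{\rm low}\in\mathbb R$.
2. For some $\kappa_H\ge1$, every $f_i$ has a $\kappa_H$-Lipschitz gradient, and every Hessian approximation $B$ used below satisfies $1+\|B\|\le\kappa_H$.
3. The restrictions $R_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}$ satisfy $R_iR_i^\top=I$, and the prolongations are $P_i=R_i^\top$. In particular, $\|P_is\|=\|s\|$.

These conditions follow from [1, Assumptions 2.1 and 3.1] with the normalization $\sigma_i=1$ made there, under which all level norms are Euclidean. We need no relation between $f_{i-1}$ and $f_i$.

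## 3. The recursive multilevel trust-region algorithm

A call at level $i$ receives an objective $L_i=\tilde L_i+\phi_i$, a point $x_{i,0}\in\operatorname{dom}\phi_i$ and an outer radius $\Delta_{i+1}$. The top call has $\tilde L_r=f$, $\phi_r=\phi$ and $\Delta_{r+1}=\infty$.

Fix $t>0$. At iteration $(i,k)$, put $g_{i,k}:=\nabla\tilde L_i(x_{i,k})$. The stationarity measure and the linearized decrease are

$$
\begin{aligned}
h_{i,k}&:=t^{-1}\|x_{i,k}-\operatorname{Prox}_{t\phi_i}(x_{i,k}-tg_{i,k})\|,\\
\ell_{i,k}(s)&:=\phi_i(x_{i,k})-\phi_i(x_{i,k}+s)-\langle g_{i,k},s\rangle .
\end{aligned}
$$

A *Taylor iteration* selects a symmetric matrix $B_{i,k}$ and a step with $\|s_{i,k}\|\le\Delta_{i,k}$ that achieves a fraction of Cauchy decrease:

$$
\operatorname{pred}_{i,k}:=\ell_{i,k}(s_{i,k})-\tfrac12\langle B_{i,k}s_{i,k},s_{i,k}\rangle
\ge\kappa_{\rm fcd}\,h_{i,k}\min\Big\{\frac{h_{i,k}}{1+\|B_{i,k}\|},\Delta_{i,k}\Big\}. \tag{3}
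$$

Lowering $\kappa_{\rm fcd}>0$ only weakens (3), so we take $\kappa_{\rm fcd}\le1$.

Such steps exist for $\kappa_{\rm fcd}=\frac12\min\{1,t\}$. To see this, drop the indices and let $d=\operatorname{Prox}_{t\phi}(x-tg)-x$. The inclusion $-g-d/t\in\partial\phi(x+d)$ gives $\ell(d)\ge h\|d\|$. By concavity, $\ell(s)\ge h\|s\|$ on the segment $[0,d]$. The point of this segment with norm $\min\{1,t\}\min\{h/(1+\|B\|),\Delta\}$ then satisfies (3).

A *recursive iteration* sets $x_{i-1,0}:=R_ix_{i,k}$ and defines the coarse objective by

$$
\begin{aligned}
\tilde L_{i-1}(x_{i-1,0}+s)&:=f_{i-1}(x_{i-1,0}+s)+\langle R_ig_{i,k}-\nabla f_{i-1}(x_{i-1,0}),s\rangle,\\
\phi_{i-1}(x_{i-1,0}+s)&:=\phi_i(x_{i,k}+P_is).
\end{aligned}
$$

Thus $\nabla\tilde L_{i-1}$ is $\kappa_H$-Lipschitz, and $\phi_{i-1}$ is closed, convex and finite at $x_{i-1,0}$. Since $g_{i-1,0}=R_ig_{i,k}$, we also have

$$
\ell_{i-1,0}(s)=\ell_{i,k}(P_is). \tag{4}
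$$

Recursion is permitted when $i>0$ and

$$
h_{i-1,0}\ge\kappa_{\rm stop}h_{i,k}\quad\text{and}\quad h_{i-1,0}\ge\epsilon_{i-1}. \tag{5}
$$

The parameters satisfy $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\Delta_i^s>0$ and $\kappa_{\rm stop},\epsilon_i,\epsilon_i^h,\epsilon_i^\Delta\in(0,1)$. We write $\Delta^s_{\min}$, $\epsilon^h_{\min}$ and $\epsilon^\Delta_{\min}$ for the minima over all levels.

> **Algorithm 1.** RMNTR$(i,L_i,x_{i,0},\Delta_{i+1})$ [1, Algorithm 2]
>
> **Step 0: Initialization.** Put $k=0$ and $\Delta_{i,0}=\min\{\Delta_i^s,\Delta_{i+1}\}$.
>
> **Step 1: Model choice.** Go to Step 2 if recursion is permitted, and to Step 3 otherwise.
>
> **Step 2: Recursive step.** Let $x_{i-1,*}$ be the output of RMNTR$(i-1,L_{i-1},x_{i-1,0},\Delta_{i,k})$. Put
> $$s_{i,k}=P_i(x_{i-1,*}-x_{i-1,0}),\qquad \operatorname{pred}_{i,k}=L_{i-1}(x_{i-1,0})-L_{i-1}(x_{i-1,*}),$$
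> and go to Step 4.
>
> **Step 3: Taylor step.** Choose $s_{i,k}$ satisfying $\|s_{i,k}\|\le\Delta_{i,k}$ and (3).
>
> **Step 4: Acceptance.** Put $\operatorname{ared}_{i,k}=L_i(x_{i,k})-L_i(x_{i,k}+s_{i,k})$ and $\rho_{i,k}=\operatorname{ared}_{i,k}/\operatorname{pred}_{i,k}$, with $\rho_{i,k}=0$ if $\operatorname{pred}_{i,k}=0$. The next iterate $x_{i,k+1}$ is $x_{i,k}+s_{i,k}$ if $\rho_{i,k}\ge\eta_1$, and $x_{i,k}$ otherwise.
>
> **Step 5: Termination.** Return $x_{i,k+1}$ if $h_{i,k}\le\epsilon_i^h$ or $\|x_{i,k+1}-x_{i,0}\|>(1-\epsilon_i^\Delta)\Delta_{i+1}$.
>
> **Step 6: Radius update.** Choose
> $$\Delta^+_{i,k}\in\begin{cases}[\Delta_{i,k},\gamma_3\Delta_{i,k}]&\text{if }\rho_{i,k}\ge\eta_2,\\ [\gamma_2\Delta_{i,k},\Delta_{i,k}]&\text{if }\eta_1\le\rho_{i,k}<\eta_2,\\ [\gamma_1\Delta_{i,k},\gamma_2\Delta_{i,k}]&\text{if }\rho_{i,k}<\eta_1.\end{cases}$$
> Put $\Delta_{i,k+1}=\min\{\Delta^+_{i,k},\ \Delta_{i+1}-\|x_{i,k+1}-x_{i,0}\|\}$, increase $k$ by one, and go to Step 1.

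The iterations of one call form a *minimization sequence*. An iteration is *successful* if $\rho_{i,k}\ge\eta_1$ and *very successful* if $\rho_{i,k}\ge\eta_2$. It is *completed* once it has passed Step 4; we do not presuppose that recursive calls return. By Step 5, all radii are positive.

**Remark 1.** Three details of [1] need comment.

- We read the first term of the Taylor model [1, (11)] as $\tilde L_i(x_{i,k})+\phi_i(x_{i,k}+s_i)$, in agreement with [1, (3) and (4)].
- The ratio is undefined in [1] when $\operatorname{pred}_{i,k}=0$. We reject such steps.
- In (5), $h_{i-1,0}$ is given by its definition. We do not use the identity $\operatorname{Prox}_{t\phi_{i-1}}\circ R_i=R_i\circ\operatorname{Prox}_{t\phi_i}$ of [1, (10)], which can fail. If $\phi_i$ is the indicator of $\mathbb R\times\{0\}$ and $R_i=(1,1)/\sqrt2$, its left side is constant and its right side is not.

## 4. Global convergence

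Assumption 2.1 is in force throughout, and $r$ is arbitrary. We first record what the two kinds of iteration have in common.

**Lemma 4.1.** *Every completed iteration satisfies*

1. $\|s_{i,k}\|\le\Delta_{i,k}$ *and* $\operatorname{pred}_{i,k}\ge0$;
2. $\|x_{i,k+1}-x_{i,0}\|\le\Delta_{i+1}$ *and* $L_i(x_{i,k+1})\le L_i(x_{i,k})$;
3. $|\operatorname{ared}_{i,k}-\operatorname{pred}_{i,k}|\le\kappa_H\Delta_{i,k}^2$.

*Proof.* Item 1 holds for a Taylor iteration by Step 3. For a recursive iteration, it is item 2 at level $i-1$. Item 1 implies item 2 at the same level, by Step 4 and the bound $\Delta_{i,k}\le\Delta_{i+1}-\|x_{i,k}-x_{i,0}\|$. Both items therefore follow by induction on $i$.

For item 3, each of the two reductions lies within $\frac12\kappa_H\|s_{i,k}\|^2$ of $\ell_{i,k}(s_{i,k})$. For the actual reduction, apply (2) to $\tilde L_i$. For a Taylor prediction, use $\|B_{i,k}\|\le\kappa_H$. For a recursive prediction, apply (2) to $\tilde L_{i-1}$ and use (4). ∎

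The next lemma is the heart of the proof. Let

$$
\theta_i:=\kappa_{\rm fcd}(\eta_2\kappa_{\rm stop})^i\le1 .
$$

**Lemma 4.2.** *If a completed iteration satisfies*

$$
\Delta_{i,k}\le\min\Big\{\Delta^s_{\min},\ \frac{1-\eta_2}{\kappa_H}\,\theta_ih_{i,k}\Big\}, \tag{6}
$$

*then $\operatorname{pred}_{i,k}\ge\theta_ih_{i,k}\Delta_{i,k}$ and $\rho_{i,k}\ge\eta_2$.*

*Proof.* The first conclusion implies the second, because Lemma 4.1 and (6) then give

$$
1-\rho_{i,k}\le\frac{\kappa_H\Delta_{i,k}}{\theta_ih_{i,k}}\le1-\eta_2 .
$$

We prove the first by induction on $i$. For a Taylor iteration, and in particular for $i=0$, it follows from (3), since $\Delta_{i,k}\le h_{i,k}/\kappa_H$.

For a recursive iteration, Step 0, (5) and (6) give

$$
\Delta_{i-1,0}=\Delta_{i,k}\qquad\text{and}\qquad \eta_2\theta_{i-1}h_{i-1,0}\ge\theta_ih_{i,k}.
$$

So iteration $(i-1,0)$ also satisfies (6), and both conclusions hold for it. The later iterations of its sequence do not increase $L_{i-1}$. Hence

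$$
\operatorname{pred}_{i,k}\ge\operatorname{ared}_{i-1,0}\ge\eta_2\theta_{i-1}h_{i-1,0}\Delta_{i-1,0}\ge\theta_ih_{i,k}\Delta_{i,k}. \qquad ∎
$$

A lower bound on the radii now follows as it does on a single level. Fix $\epsilon\in(0,\epsilon^h_{\min}]$ and put

$$
\kappa_s:=\min\Big\{\Delta^s_{\min},\frac{(1-\eta_2)\theta_r}{\kappa_H}\Big\},\qquad
\Delta_{\min}:=(\epsilon^\Delta_{\min})^r\gamma_1\kappa_s\epsilon .
$$

**Lemma 4.3.** *Every radius $\Delta_{i,k}$ generated by the algorithm is at least $\Delta_{\min}$.*

*Proof.* Suppose that iteration $(i,k)$ reaches Step 6. Then $h_{i,k}\ge\epsilon$ and $\Delta_{i+1}-\|x_{i,k+1}-x_{i,0}\|\ge\epsilon^\Delta_{\min}\Delta_{i+1}$. If $\Delta_{i,k}\le\kappa_s\epsilon$, Lemma 4.2 gives $\Delta^+_{i,k}\ge\Delta_{i,k}$. Otherwise $\Delta^+_{i,k}\ge\gamma_1\kappa_s\epsilon$. Starting from Step 0, induction on $k$ yields

$$
\Delta_{i,k}\ge\min\{\gamma_1\kappa_s\epsilon,\ \epsilon^\Delta_{\min}\Delta_{i+1}\}.
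$$

Here $\Delta_{r+1}=\infty$, and for $i<r$ the outer radius $\Delta_{i+1}$ is the radius of the calling iteration. Descending through the levels gives $\Delta_{i,k}\ge(\epsilon^\Delta_{\min})^{r-i}\gamma_1\kappa_s\epsilon$. ∎

For a minimization sequence at level $i$, let $\tau_{i,p}$ count the successful Taylor iterations, on all levels, that contribute to $x_{i,p+1}-x_{i,0}$. Precisely,

$$
\tau_{i,p}:=\sum_{k\le p,\ (i,k)\text{ successful}}N_{i,k},
$$

where $N_{i,k}=1$ for a Taylor iteration, and for a recursive iteration $N_{i,k}$ is the final value of $\tau$ in the sequence it calls. Every successful iteration has $N_{i,k}\ge1$. This follows by induction on $i$, since a positive recursive prediction requires a successful coarse iteration.

**Theorem 4.4.** *Let $0<\epsilon\le\epsilon^h_{\min}$ and $\kappa_L:=2^{-(r+1)}\theta_r\epsilon\Delta_{\min}\in(0,1)$.*

1. *Every minimization sequence, at every level, is finite. In particular, the top call ends at an iteration with $h_{r,k}\le\epsilon_r^h$.*
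2. *Every iteration $(i,p)$ of a sequence with $h_{i,0}\ge\epsilon$ satisfies*
$$L_i(x_{i,0})-L_i(x_{i,p+1})\ge\tau_{i,p}\,\eta_1^{i+1}\kappa_L .$$
3. *Every iteration $(r,p)$ satisfies*
$$\tau_{r,p}\le1+\frac{F(x_{r,0})-F_{\rm low}}{\eta_1^{r+1}\kappa_L}.$$

The quotient $\kappa_L/\epsilon^2$ does not depend on the dimensions or on the tolerances $\epsilon_i^h$ and $\epsilon_i$. With $\epsilon=\epsilon^h_{\min}$, item 3 is therefore the bound $\mathcal O((\epsilon^h_{\min})^{-2})$. If $x_{r,0}$ is not already stationary, we may also take $\epsilon=\min\{\epsilon^h_{\min},h_{r,0},\epsilon_0,\dots,\epsilon_{r-1}\}$. By (5), item 2 then covers every sequence.

*Proof.* Put $\beta:=\theta_r\epsilon\Delta_{\min}$. Step 5 tests $h_{i,k}$ only after the step has been taken, so the last step of a sequence may gain very little. To allow for this, let $\chi_{i,k}=1$ if $h_{i,k}<\kappa_{\rm stop}^{r-i}\epsilon$, and $\chi_{i,k}=0$ otherwise. We show by induction on $i$ that every completed iteration $(i,p)$ satisfies

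$$
L_i(x_{i,0})-L_i(x_{i,p+1})\ge(\eta_1/2)^{i+1}\beta\,(\tau_{i,p}-\chi_{i,0}). \tag{7}
$$

First, for each $k\le p$,

$$
\operatorname{pred}_{i,k}\ge(\eta_1/2)^i\beta\,(N_{i,k}-\chi_{i,k}). \tag{8}
$$

For a recursive iteration, this follows from (7) at level $i-1$, since (5) gives $\chi_{i-1,0}\le\chi_{i,k}$. For a Taylor iteration with $\chi_{i,k}=1$, the right side is zero. For a Taylor iteration with $\chi_{i,k}=0$, we have $h_{i,k}\ge\kappa_{\rm stop}^r\epsilon\ge\kappa_H\Delta_{\min}$, so (3) and Lemma 4.3 give $\operatorname{pred}_{i,k}\ge\beta$.

Let $\chi$ be the sum of $\chi_{i,k}$ over the successful $k\le p$. Summing (8) over these $k$ gives

$$
L_i(x_{i,0})-L_i(x_{i,p+1})\ge(\eta_1/2)^{i+1}\beta\,(2\tau_{i,p}-2\chi).
$$

It remains to check that $\tau_{i,p}+\chi_{i,0}\ge2\chi$. An iteration with $\chi_{i,k}=1$ ends its sequence, so $\chi\le1$. Suppose that $\chi=1$, so that $\tau_{i,p}\ge1$. If $\chi_{i,0}=1$, we are done. If not, the stationarity measure has changed before the last iteration. This requires an earlier successful iteration, so $\tau_{i,p}\ge2$. This proves (7).

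We prove item 1 by induction on $i$ as well. Every iteration at level $i$ is completed, because either $i=0$ or all calls at level $i-1$ return. Along a sequence at level $i$, the objective $L_i$ is bounded below. For $i=r$ this is assumed. For $i<r$ it holds because $L_i$ is proper and lower semicontinuous, and the iterates lie in a compact ball by Lemma 4.1. By (7), the sequence has only finitely many successful iterations. If it were infinite, Step 6 would drive its radii to zero, contrary to Lemma 4.3.

Items 2 and 3 follow from (7), since $(\eta_1/2)^{i+1}\beta\ge\eta_1^{i+1}\kappa_L$. ∎

**Corollary 4.5.** *Let $\epsilon_r^h=0$, with all other tolerances positive. Then every top-level iteration is completed. Either the algorithm stops with $h_{r,k}=0$, or*

$$
\liminf_{k\to\infty}h_{r,k}=0 .
$$

*Proof.* If iteration $(r,k)$ is reached, then $h_{r,0},\dots,h_{r,k-1}$ are positive. Up to Step 4 of that iteration, the run is also a run for any positive tolerance below these values. By Theorem 4.4, the iteration is completed.

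If the run is infinite and $\liminf_k h_{r,k}>0$, then $\inf_k h_{r,k}>0$. The whole run is then a run for some positive tolerance, which contradicts Theorem 4.4. ∎

**Remark 2.** The proofs never use that recursion is compulsory when (5) holds, so Taylor steps may be taken at any time. They also apply if Step 5 tests $h_{i,k+1}$, as in [8], provided that $\epsilon\le\min\{h_{r,0},\epsilon_0,\dots,\epsilon_{r-1}\}$ as well. Every iteration then has $h_{i,k}\ge\epsilon$, and all $\chi_{i,k}$ vanish.

## 5. An example with rejected recursions

The number $\tau_{i,p}$ omits coarse steps that are discarded when a recursive iteration is rejected. By Theorem 4.4, there are finitely many such steps. We show, on one fixed problem, that items 2 and 3 fail if they are included. This section is not needed for the proof above.

Let $r=1$, $\phi=0$ and

$$
f(x)=\tfrac12x_1^2+a(x_2)+b(x_3),\qquad x\in\mathbb R^4 .
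$$

Here $a$ and $b$ are smooth and bounded, with bounded second derivatives, and

$$
a(z)=-z^3/3\ \text{ for }|z|\le2,\qquad b(v)=2v^{-1/2}\ \text{ for }v\ge1 .
$$

Take $R_1x=(x_3,x_4)$ and $f_0(y)=f(y_1,y_2,0,0)$, as prescribed in [1, Definition 3.3]. Use $B_{i,k}=0$ and

$$
\eta_1=\tfrac14,\qquad \eta_2=\gamma_1=\gamma_2=\epsilon_i^\Delta=\tfrac12,\qquad \gamma_3=\Delta_i^s=2,\qquad \epsilon_0=\epsilon_0^h=\epsilon_1^h=\epsilon .
$$

Consider an iterate $(0,0,v,0)$ with $v\ge4$, and put $w:=v^{-3/2}\le\frac18$. The fine and coarse stationarity measures both equal $w$, so the iteration is recursive as long as $w>\epsilon$. Up to a constant, the coarse objective at displacement $(u,z)$ is

$$
\tfrac12u^2-wu+a(z).
$$

Each Taylor step below has $\operatorname{pred}=h^2$ and hence satisfies (3).

*Fine radius 2.* Take the coarse step $(w,\sqrt w)$, followed by the gradient steps $z\mapsto z+z^2$. All these steps are very successful. They are feasible because the coarse radius stays at least $1$ while $\|(w,z)\|\le1$. Since $z^2\ge w>\epsilon$, the call returns only when $\|(w,z)\|>1$, and then $z>0.99$.

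Each gradient step lowers $1/z$ by less than $1$, so the call makes at least $w^{-1/2}-2$ successful steps. On the fine level, $\operatorname{pred}\ge z^3/3>\frac14$, whereas $\operatorname{ared}=b(v)-b(v+w)\le w^2\le\frac1{64}$. The correction is rejected, and the radius becomes $1$.

*Fine radius 1.* Take the coarse step $(w,0)$. It is successful and reaches a stationary point, so the call returns after one further, zero step. On the fine level,

$$
\operatorname{ared}\ge w(v+w)^{-3/2}\ge w^2/2=\operatorname{pred}.
$$

The iterate moves to $(0,0,v+w,0)$, and we let the radius return to $2$.

Start at $v=4$, with $\epsilon$ small, and repeat this cycle. The first fine iteration contains successful Taylor steps but leaves $F$ unchanged. If discarded steps are counted, item 2 therefore fails for every $\kappa_L>0$.

Next, let $V=\epsilon^{-2/3}$. For $v\in[V/2,V)$ we have $\epsilon<w<3\epsilon$, so at least $(V/2-1)/(3\epsilon)$ cycles start in this interval. Each contains at least $(3\epsilon)^{-1/2}-2$ successful Taylor steps. The total is at least a constant multiple of $\epsilon^{-13/6}$, which is not $\mathcal O(\epsilon^{-2})$.

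## 6. Conclusion

A recursive iteration with small radius inherits a Cauchy decrease from its first coarse iteration. With this fact, the single-level trust-region argument gives finite termination, global convergence and the $\mathcal O(\epsilon^{-2})$ bound for RMNTR on any number of levels. Extending that bound to the work spent on rejected corrections would require further restrictions on the coarse runs.
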